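# Dimension-free bounds on quantum advantage in predicting experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a learner without quantum memory must pay for the size of a quantum system in order to predict most outcomes of an experiment. For convex classes of experiments with classical input, it need not. Suppose that after $N_{\rm Q}$ runs a quantum machine learning (ML) model can answer any *one* request to accuracy $\eta$. Then, for any input distribution, a classical ML model reaches accuracy $O(\eta)$ on all but a fraction $\delta$ of inputs after $O(N_{\rm Q}^2/\delta)$ runs. This bound is optimal, and it does not depend on the number of qubits, the size of the class, or $\eta$. For an arbitrary unknown state and any distribution over bounded observables, we show that $N$ repetitions of one single-copy measurement give mean squared error at most $1/(2\sqrt N)$ in every dimension. The optimal error with quantum memory is $(2-o(1))/N$. Both leading constants are sharp.

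## I. Introduction

A quantum memory can greatly reduce the number of experiments needed to learn about a quantum system. Huang, Kueng and Preskill [1] studied this advantage for the task of predicting

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big),\tag{1}$$

where $O$ is known and $\mathcal E$ is an unknown channel with $m$ output qubits. They found an exponential advantage when every prediction must be accurate. For mean squared error $O(\epsilon)$ under a known input distribution $\mathcal D$, they showed that a quantum learner using $N_{\rm Q}$ runs can be replaced by a classical learner using

$$N_{\rm C}=O(mN_{\rm Q}/\epsilon)\tag{2}$$

runs.

The factor $m$ matters. It permits a quantum learner to finish after a hundred runs on a large system, while every classical learner needs a number of runs proportional to the system size. Aaronson's theorem on learning quantum states [2] has the same factor.

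In both results the classical learner measures only the observable it is asked to predict, and for that learner the factor is necessary. But [1] also defines a classical learner that may choose its measurement. We ask whether this learner has to pay for the system size at all. The question already arises in the central example of [1], where each run supplies one copy of an unknown state.

Our first result removes both $m$ and $\epsilon$ from the comparison, for experiments with classical input whose class is closed under mixing. It gives $N_{\rm C}=O(N_{\rm Q}^2/\delta)$, where $\delta$ is the fraction of inputs on which the classical learner may fail. We prove a matching lower bound. For these classes, an exponential worst-case advantage can therefore always be confined to a set of inputs of exponentially small probability.

Our second result treats a completely unknown state. For any known distribution over observables of norm at most one, $\lceil 1/(4\epsilon^2)\rceil$ nonadaptive single-copy measurements give mean squared error $\epsilon$. The constant $1/4$ is optimal. The previous single-copy bounds we know for this task grow with the number of qubits, the number of observables, or a shadow norm.

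We build on recent dimension-free protocols for shadow tomography [3, 4], which apply the pretty good measurement to many copies jointly. Our upper bounds come from understanding what that measurement achieves on one copy at a time. As in [1], we count runs of the experiment and ignore computation time.

## II. Machine learning settings

The unknown channel $\mathcal E$ maps $n$ qubits to $m$ qubits and belongs to a known class $\mathcal F$. We assume $\|O\|\le1$ and write $\mathcal E(x)$ for $\mathcal E(|x\rangle\langle x|)$. Learners may depend on $\mathcal F$, $O$ and $\mathcal D$.

A channel has *classical input* if $\mathcal E(\tau)=\sum_x\langle x|\tau|x\rangle\,\mathcal E(x)$. This describes an apparatus with classical controls, and it covers both separating examples in [1].

*a. Classical ML.* In each of $N_{\rm C}$ runs, the learner chooses an input $x$ and measures $\mathcal E(x)$ with an arbitrary POVM. Both choices may depend on earlier outcomes. It then outputs a function $h$. A *restricted* learner always measures $O$. A *probe-assisted* learner may send in part of any entangled state and measure the output together with the ancilla. None of these learners keeps quantum information between runs.

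*b. Quantum ML.* The learner interleaves $N_{\rm Q}$ uses of $\mathcal E$ with arbitrary channels and stores the resulting state. We say it *answers one request to accuracy $\eta$* if, for every $x$, some measurement of the stored state returns a number $h_{\rm Q}$ with

$$\Pr\big[\,|h_{\rm Q}-f_{\mathcal E}(x)|\le\eta\,\big]\ge 2/3\qquad\text{for all }\mathcal E\in\mathcal F.\tag{3}$$

The request arrives after the learning phase, and answering it may destroy the memory. Any quantum learner that is accurate on all inputs simultaneously satisfies (3).

## III. Convex classes of experiments

In the main text, probabilities and expectations are over $x\sim\mathcal D$ and the randomness of the learning phase.

**Theorem 1.** *Let $\mathcal F$ be a convex set of channels with classical input. Suppose a quantum ML model answers one request to accuracy $\eta>0$ using $N_{\rm Q}\ge1$ runs. Fix any $\mathcal D$ and $\delta\in(0,1)$.*

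*(a) Some classical ML model with $N_{\rm C}=O(N_{\rm Q}^2/\delta)$ satisfies $\Pr[\,|h(x)-f_{\mathcal E}(x)|>25\eta\,]\le\delta$ for every $\mathcal E\in\mathcal F$.*

*(b) Some classical ML model with $N_{\rm C}=O(N_{\rm Q}^2)$ satisfies $\mathbb E\,|h(x)-f_{\mathcal E}(x)|^2\le(25\eta)^2$ for every $\mathcal E\in\mathcal F$.*

*For a convex set of arbitrary channels, both statements hold for probe-assisted learners with $N_{\rm Q}^4$ in place of $N_{\rm Q}^2$. All implied constants are universal.*

*Proof sketch.* By a minimax argument we may assume a known prior on $\mathcal F$. At each step the classical learner computes the posterior mean channel, which lies in $\mathcal F$ by convexity. It simulates the quantum learner on that channel and copies one of its queries at random. It then runs the real experiment on this input and applies the pretty good measurement of the posterior.

These choices do not depend on the request $x$. Nevertheless, suppose two separated ranges of values of $f_{\mathcal E}(x)$ each have posterior weight at least $p$. Then one run shrinks a measure of this ambiguity by a factor $1-\Omega(p/N_{\rm Q}^2)$. An induction over length scales turns this into a tail bound with no logarithmic loss. Appendix C gives the details. ∎

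The hypotheses differ from those of (2), so neither result contains the other. Appendix E.4 shows that (a) and (b) fail if either convexity or classical input is dropped.

The basic example is an unknown $m$-qubit state $\rho$ with known observables $O_x$, where $\|O_x\|\le1$. Define

$$\mathcal E_\rho(x)=V_x\rho V_x^\dagger,\qquad V_x=|0\rangle\otimes\sqrt{\tfrac{I+O_x}2}+|1\rangle\otimes\sqrt{\tfrac{I-O_x}2},$$

and let $O$ be Pauli $Z$ on the first qubit. Then $f(x)=\operatorname{tr}(O_x\rho)$. Each $V_x$ is an isometry, so one run is equivalent to one copy of $\rho$.

This class is convex. By Chebyshev's inequality, storing $N_{\rm Q}=\lceil3/\eta^2\rceil$ copies achieves (3). The next theorem therefore shows that the order $N_{\rm Q}^2/\delta$ is optimal, even if 25 is replaced by a larger constant.

**Theorem 2.** *For any observables of norm at most one and any $\mathcal D$, a classical ML model using $O(1/(\delta\eta^4))$ copies achieves*

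$$\Pr\big[\,|h(x)-\operatorname{tr}(O_x\rho)|>\eta\,\big]\le\delta\qquad\text{for every }\rho.$$

*For all $\eta\le1/6$ and $\delta\le1/4$, there is a distribution over Pauli observables for which every classical ML model needs $\Omega(1/(\delta\eta^4))$ copies.*

The upper bound is Theorem 1(a) at accuracy $\eta/25$. The lower bound is proved in Appendix E.1.

## IV. Sharp prediction error for arbitrary states

For mean squared error we can remove adaptivity and find the leading constants. Consider learners that measure $N$ copies of $\rho$ in blocks of $t$, where $t$ divides $N$. They may adapt between blocks, and they output a function $h$. Thus $t=1$ is classical ML and $t=N$ is quantum ML. Define

$$R(N,t)=\sup_{m,\{O_x\},\mathcal D}\ \inf_{\text{learners}}\ \sup_\rho\ \mathbb E\,|h(x)-\operatorname{tr}(O_x\rho)|^2 .$$

**Theorem 3.** *The optimal errors satisfy*

$$\frac1{2\sqrt N+4}\le R(N,1)\le\frac1{2\sqrt N},\qquad \frac{2-O(N^{-1/2})}{N}\le R(N,N)\le\frac2N,$$

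$$\frac1{4\sqrt{Nt}+8}\le R(N,t)\le\frac2{\sqrt{Nt}}.$$

*Moreover, $R(N,t)\le2/N$ whenever $t\ge N/4$. The upper bound for $t=1$ is achieved by repeating one POVM and predicting $h(x)=\frac1N\sum_i\phi_x(y_i)$ from its outcomes $y_i$, for suitable functions $\phi_x$.*

*Proof sketch.* For a given prior, the pretty good measurement defines a positive semidefinite Markov operator $K$. Every function $\rho\mapsto\operatorname{tr}(O_x\rho)$ has the form $K^{1/2}w$ with $\|w\|\le1$. So eigenvalues below $\lambda$ carry squared weight at most $\lambda$. An eigenfunction with eigenvalue $\lambda$ becomes visible after about $\lambda^{-2}$ measurements. Balancing the two gives error $N^{-1/2}$, and anticommuting observables saturate both estimates. See Appendices D, E.2 and E.3. ∎

| Model | Copies sufficient | Copies necessary |
|---|---|---|
| Restricted classical ML | $O(m/\epsilon^2)$ | $\Omega(m)$ |
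| Classical ML | $\lceil1/(4\epsilon^2)\rceil$ | $(1-o(1))/(4\epsilon^2)$ |
| Blocks of $t\le1/\epsilon$ copies | $O(1/(t\epsilon^2))$ | $\Omega(1/(t\epsilon^2))$ |
| Quantum ML | $(2+o(1))/\epsilon$ | $(2-o(1))/\epsilon$ |

**Table I.** Copies needed for small mean squared error $\epsilon$ under the hardest distribution of observables. The quantum upper bound also follows from [3, 5], and inserting it into (2) gives the restricted upper bound. The restricted lower bound is the cost of learning an $m$-bit parity from one bit per run.

## V. Conclusion and outlook

For convex classes of classically controlled experiments, a quantum memory gives at most a quadratic advantage on typical inputs, however large the system is. For arbitrary states, the optimal mean squared errors with and without memory are asymptotically $2/N$ and $1/(2\sqrt N)$.

Knowledge of $\mathcal D$ is essential. A single learner that worked for every $\mathcal D$ would work for every fixed input. Taking medians would then contradict the exponential lower bound for Pauli observables in [1].

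Our measurements come from a minimax argument, and we do not claim that they can be found or implemented efficiently. It would be useful to know for which distributions they can. For channels with coherent inputs, our results place the optimal exponent of $N_{\rm Q}$ between 2 and 4 but do not determine it.

# Appendix

**Roadmap.** Appendix A compares our results with earlier work and credits the ideas we borrow. Appendix B records the properties of the pretty good measurement that we need. Appendix C proves Theorem 1, and Appendix D proves the upper bounds in Theorem 3. All lower bounds are in Appendix E. Hilbert spaces are finite dimensional and logarithms are natural. We write sums over measurement outcomes, which become integrals for continuous outcomes.

## Appendix A: Related works

*a. Average-case prediction.* The bounds of [1, 2] are linear in the number of qubits at fixed accuracy. Aaronson's learner has the merit of not needing to know $\mathcal D$. Theorems 2 and 3 show that knowing $\mathcal D$ and choosing the measurement together remove the dependence on size.

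*b. Single-copy shadow tomography.* Classical shadows [6] also repeat one measurement and average a function of the outcome. They are unbiased, and for general bounded observables their variance can be exponential in $m$. Our estimator accepts a small bias under $\mathcal D$. Worst-case prediction from single copies is studied in [7, 8]. Reference [9] treats $\ell_p$ errors below an instance-dependent precision threshold, whereas our bounds are uniform over instances and precisions.

*c. Dimension-free collective protocols.* References [3, 4] are the closest in method. We take from [3] the scheme of applying the pretty good measurement to successive posteriors and then removing the prior by minimax. For $r$ rounds on blocks of $t$ copies, Theorem 3.1 of [3] bounds the probability of error $\eta$ by $(9r^2/(t\eta^2))^r$. This is informative only when $t$ exceeds $\eta^{-2}$. The new ingredients here are the analyses for small blocks, the reduction from arbitrary quantum learners, and the matching lower bounds.

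*d. The pretty good measurement.* That one such measurement serves for all functions of a label was used in [10, 11]. The latter also exhibits the squaring of a small bias that underlies our exponent 2. Its mean squared error is known to be at most twice the optimum [5].

*e. Statistical tools.* The use of convexity to estimate linear functionals goes back to Le Cam and to [12]. Lemma 2 uses the chain rule for relative entropy of classical-input channels [13]. Our lower bounds adapt the bandit argument of [15] and the van Trees method of [14]. Anticommuting observables are a standard hard instance; see [8].

## Appendix B: The pretty good measurement

Inverses are taken on supports. Define

$$\chi^2(\omega\|\sigma)=\big\|\sigma^{-1/4}(\omega-\sigma)\sigma^{-1/4}\big\|_2^2=\operatorname{tr}(\sigma^{-1/2}\omega\sigma^{-1/2}\omega)-1,$$

with value $\infty$ if the support of $\omega$ is not contained in that of $\sigma$. We use two standard inequalities:

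$$\|\omega-\sigma\|_1^2\le\chi^2(\omega\|\sigma),\qquad D(\omega\|\sigma)\le\log\big(1+\chi^2(\omega\|\sigma)\big)\le\chi^2(\omega\|\sigma).\tag{4}$$

The first follows from Hölder's inequality. The second is monotonicity of the sandwiched Rényi divergence in its order [16].

Consider a finite ensemble of states $\omega_\theta$ with probabilities $\nu(\theta)>0$ and mean $\sigma$. Let $\Pi$ project onto the support of $\sigma$. The pretty good measurement (PGM) has elements

$$M_y=\nu(y)\big(\sigma^{-1/2}\omega_y\sigma^{-1/2}+I-\Pi\big).$$

Its outcome $y$ is another label. On the real Hilbert space $L^2(\nu)$, define $(Kg)(\theta)=\sum_y\operatorname{tr}(M_y\omega_\theta)\,g(y)$.

**Lemma 1.** *Let $\theta\sim\nu$ and measure $\omega_\theta$ with the PGM.*

*(i) The outcome $y$ has law $\nu$. If $A$ is a nonempty set of labels and $\omega_A=\mathbb E[\omega_\theta\mid\theta\in A]$, then*

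$$\Pr[y\in A\mid\theta\in A]=\nu(A)\big(1+\chi^2(\omega_A\|\sigma)\big).$$

*(ii) The operator $K$ has an orthonormal eigenbasis $e_j$ with eigenvalues $\lambda_j\in[0,1]$. Let $L$ be Hermitian, let $f(\theta)=\operatorname{tr}(L\omega_\theta)$, and put $f_j=\langle e_j,f\rangle$. Then $f_j=0$ whenever $\lambda_j=0$, and*

$$\sum_{\lambda_j>0}f_j^2/\lambda_j\le\operatorname{tr}(\sigma L^2).$$

*Proof.* Part (i) follows by substituting the definition of $M_y$.

For (ii), map functions to Hermitian matrices by

$$\Gamma g=\sigma^{-1/4}\Big(\sum_\theta\nu(\theta)g(\theta)\,\omega_\theta\Big)\sigma^{-1/4}.$$

The Hilbert–Schmidt adjoint is $(\Gamma^*X)(\theta)=\operatorname{tr}(\sigma^{-1/4}X\sigma^{-1/4}\omega_\theta)$, so $K=\Gamma^*\Gamma\ge0$. Since $K$ is a Markov operator, its eigenvalues are at most one.

We have $f=\Gamma^*X$ for $X=\sigma^{1/4}L\sigma^{1/4}$, and hence $f_j=\langle\Gamma e_j,X\rangle$. The vectors $\Gamma e_j$ are orthogonal with squared norms $\lambda_j$. In particular $f_j=0$ when $\lambda_j=0$. The Bessel and Cauchy–Schwarz inequalities give

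$$\sum_{\lambda_j>0}f_j^2/\lambda_j\le\|X\|_2^2=\operatorname{tr}(\sigma^{1/2}L\sigma^{1/2}L)\le\operatorname{tr}(\sigma L^2).\qquad∎$$

## Appendix C: Proof of Theorem 1

Set $W=32\eta\sqrt{N_{\rm Q}}$ for channels with classical input, and $W=5\eta N_{\rm Q}$ for arbitrary channels. We will show that $O(W^4/(\eta^4\delta))$ runs suffice in both cases.

### 1. One run that is informative about every request

**Lemma 2.** *For each $\bar{\mathcal E}\in\mathcal F$ there is an experiment that uses the unknown channel once and produces a state $\omega(\mathcal E)$, affine in $\mathcal E$, with the following property. For every $x$ and every $\mathcal E'\in\mathcal F$ with $\Delta=|f_{\mathcal E'}(x)-f_{\bar{\mathcal E}}(x)|\ge3\eta$,*

$$\chi^2\big(\omega(\mathcal E')\,\|\,\omega(\bar{\mathcal E})\big)\ge\Delta^2/W^2.$$

*For channels with classical input, the experiment only chooses and records a random input. In general it uses a probe state.*

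*Proof.* Replacing $\mathcal E'$ by $(1-\alpha)\bar{\mathcal E}+\alpha\mathcal E'\in\mathcal F$ multiplies $\Delta$ by $\alpha$ and $\chi^2$ by $\alpha^2$. So it suffices to treat $\Delta=3\eta$.

Run the quantum learner, request $x$, and accept if the answer is within $\eta$ of $f_{\bar{\mathcal E}}(x)$. By (3), this test accepts with probability at least $2/3$ under $\bar{\mathcal E}$ and at most $1/3$ under $\mathcal E'$.

*Classical input.* We may measure and record the input before each query without changing the learner's behavior. Let $\mu$ be the law of the input at a uniformly random query when the channel is $\bar{\mathcal E}$. It depends on neither $x$ nor $\mathcal E'$. Define

$$\omega(\mathcal E)=\sum_u\mu(u)\,|u\rangle\langle u|\otimes\mathcal E(u).$$

Give input $u$ the cost $c_u=\chi^2(\mathcal E'(u)\|\bar{\mathcal E}(u))$. The divergence in the lemma equals $\bar c=\mathbb E_{u\sim\mu}c_u$.

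Modify the test so that it halts and rejects instead of making a query that would raise its total cost above $b=1/18$. Under $\mathcal E'$ it still accepts with probability at most $1/3$. Under $\bar{\mathcal E}$, Markov's inequality shows that it accepts with probability at least $2/3-N_{\rm Q}\bar c/b$.

Now track the relative entropy of the modified test's state under $\mathcal E'$ with respect to its state under $\bar{\mathcal E}$. Before each query, both states are block diagonal in the recorded input, with one extra block for halted runs. The query tensors block $u$ with $\mathcal E'(u)$ or $\bar{\mathcal E}(u)$. By (4), this raises the relative entropy by

$$\sum_u\Pr\nolimits_{\mathcal E'}[u]\;D\big(\mathcal E'(u)\|\bar{\mathcal E}(u)\big)\le\sum_u\Pr\nolimits_{\mathcal E'}[u]\;c_u .$$

The other operations cannot raise it. The final relative entropy is therefore at most the expected total cost under $\mathcal E'$, which is at most $b$.

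By Pinsker's inequality, the two acceptance probabilities differ by at most $\sqrt{b/2}=1/6$. Hence $N_{\rm Q}\bar c/b\ge1/6$, and

$$\bar c\ge\frac1{108N_{\rm Q}}\ge\frac{(3\eta)^2}{W^2}.$$

*Arbitrary channels.* Let $\tau_i$ be the learner's state just before query $i$ when the channel is $\bar{\mathcal E}$. Define

$$\omega(\mathcal E)=\frac1{N_{\rm Q}}\sum_i|i\rangle\langle i|\otimes(\mathcal E\otimes\mathcal I)(\tau_i).$$

The stored states under the two channels differ by at least $2/3$ in trace norm. Change the queries from $\bar{\mathcal E}$ to $\mathcal E'$ one at a time, starting with the last. The triangle inequality and contractivity give $2/3\le N_{\rm Q}\|\omega(\mathcal E')-\omega(\bar{\mathcal E})\|_1$. By (4), the divergence is at least $4/(9N_{\rm Q}^2)\ge(3\eta)^2/W^2$. ∎

We also need a bound on the range of the target:

$$|f_{\mathcal E_0}(x)-f_{\mathcal E_1}(x)|\le2W\qquad\text{for all }\mathcal E_0,\mathcal E_1\in\mathcal F.\tag{5}$$

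If (5) failed, Lemma 2 at the midpoint $\bar{\mathcal E}$ would give $\chi^2(\omega(\mathcal E_1)\|\omega(\bar{\mathcal E}))>1$, because $W\ge3\eta$. Lemma 1(i), for the uniform prior on the two channels, would then give a probability greater than one.

### 2. Classical ML model for a given prior

Let $\mathcal E$ be drawn from a finitely supported prior $\nu_0$ on $\mathcal F$. For $s=0,\dots,T-1$, the learner does the following.

1. Form the posterior mean $\bar{\mathcal E}_s=\mathbb E_{\nu_s}\mathcal E\in\mathcal F$.
2. Perform the experiment of Lemma 2 for $\bar{\mathcal E}_s$.
3. Apply the PGM of the ensemble $\{\nu_s(\mathcal E),\omega(\mathcal E)\}$.
4. Compute $\nu_{s+1}$ by conditioning on the PGM outcome.

Finally it draws $\mathcal E^*\sim\nu_T$ and outputs $h=f_{\mathcal E^*}$. In the classical-input case, steps 2 and 3 amount to choosing an input and applying a POVM to one output. So this is a classical ML model.

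Fix $x$, and write $f$ for the random variable $f_{\mathcal E}(x)$. Until Section C.5, probabilities include the draw of $\mathcal E$.

### 3. Separating two ranges of values

**Lemma 3.** *Let $3\eta\le g\le W$ and $a\in\mathbb R$. Put $A=\{f\le a-g\}$ and $A'=\{f\ge a+g\}$. For every starting prior and every integer $S\ge1$,*

$$\frac1S\sum_{s=S}^{2S-1}\mathbb E\big[\nu_s(A)\,\nu_s(A')\big]\le\frac{27\,W^4}{g^4S}.$$

*Proof.* Put $\kappa=g^2/W^2\le1$ and $c=\kappa^2/27$. We use the potential

$$\Psi_s=\big(\nu_s(A)\,\nu_s(A')\big)^{1/3}.$$

Condition on the first $s$ outcomes. If $\Psi_s=0$ it stays zero, so assume $\Psi_s>0$. Let $P$ be the law of the next outcome, and let $P_A$ and $P_{A'}$ be its laws given $A$ and given $A'$. Bayes' rule yields

$$\mathbb E[\Psi_{s+1}\mid\text{past}]=\Psi_s\sum_y\big(P(y)P_A(y)P_{A'}(y)\big)^{1/3}.\tag{6}$$

Assume the posterior mean of $f$ is at least $a$; otherwise exchange $A$ and $A'$. The mean channel conditioned on $A$ lies in $\mathcal F$, and its value at $x$ differs from that of $\bar{\mathcal E}_s$ by at least $g$. With $p=\nu_s(A)$, Lemmas 1(i) and 2 give

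$$P(A)=p,\qquad P_A(A)\ge p(1+\kappa).$$

Apply the reverse triangle inequality to the vectors $\sqrt{P_A}$ and $\sqrt P$ restricted to $A$. Since $\sqrt{1+\kappa}-1\ge\kappa/3$,

$$\sum_y\sqrt{P(y)P_A(y)}\le1-\tfrac12\Big(\sqrt{P_A(A)}-\sqrt{P(A)}\Big)^2\le1-\frac{p\kappa^2}{18}.$$

By Hölder's inequality, the sum in (6) is at most $(1-p\kappa^2/18)^{2/3}\le1-cp$. As $p\ge\Psi_s^3$, we obtain

$$\mathbb E\Psi_{s+1}\le\mathbb E\Psi_s-c\,\mathbb E\Psi_s^4.\tag{7}$$

Write $\psi_s=\mathbb E\Psi_s$. Jensen's inequality gives $\psi_{s+1}\le\psi_s(1-c\psi_s^3)$, so $\psi_{s+1}^{-3}\ge\psi_s^{-3}+3c$. Thus $\psi_S\le(cS)^{-1/3}$.

Summing (7) over $S\le s<2S$ shows that the average of $\mathbb E\Psi_s^4$ over these times is at most $(cS)^{-4/3}$. By Jensen's inequality again, the average of $\mathbb E\Psi_s^3$ is at most $1/(cS)$. ∎

### 4. Induction over length scales

**Proposition 1.** *There is a universal constant $C_0$ such that, for every finitely supported prior, every $x$, every $T\ge1$ and every $\Delta\ge24\eta$,*

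$$\Pr\big[\,|h(x)-f_{\mathcal E}(x)|>\Delta\,\big]\le\frac{C_0W^4}{T\Delta^4}.$$

*Proof.* Let $J$ range over closed intervals of length $\Delta$, and define

$$q_T(\Delta)=\mathbb E\Big[1-\max_J\nu_T(f\in J)\Big].$$

The posterior is a martingale, and the maximum is a convex function of it. So $q_T(\Delta)$ is nonincreasing in $T$. By (5), it vanishes for $\Delta\ge2W$.

Let $24\eta\le\Delta<2W$ and $T\ge4$. Put $T_0=\lceil T/2\rceil$ and $S=\lfloor T/4\rfloor\ge T/8$. Condition on the first $T_0$ outcomes, and let $I$ be an interval of length $2\Delta$ with the largest posterior weight. Divide $I$ into eight cells of length $\Delta/4$. Let $A_j$ be the event that $f$ is at or below the left end of cell $j$, and $A_j'$ the event that it is at or above the right end.

For $s\ge T_0$, let $f'$ and $f''$ be independent draws of $f$ under $\nu_s$. If both lie in $I$ and they differ by more than $\Delta/2$, a whole cell lies between them. Therefore

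$$1-\max_J\nu_s(f\in J)\le\Pr\big[|f'-f''|>\Delta/2\big]\le2\nu_s(f\notin I)+2\sum_{j=1}^8\nu_s(A_j)\nu_s(A_j').$$

The first inequality follows by centering $J$ at $f''$.

Take expectations and average over $T_0+S\le s<T_0+2S$. All these times are at most $T$. Apply Lemma 3 with starting prior $\nu_{T_0}$ and $g=\Delta/8$. This gives

$$q_T(\Delta)\le2\,q_{T_0}(2\Delta)+\frac{C_1W^4}{T\Delta^4},\qquad C_1=16\cdot27\cdot8^5.\tag{8}$$

We claim that $q_T(\Delta)\le2C_1W^4/(T\Delta^4)$ for all $T\ge1$ and $\Delta\ge24\eta$. We use induction on the number of doublings needed to bring $\Delta$ to at least $2W$.

If $\Delta\ge2W$, the left side is zero. If $\Delta<2W$ and $T<4$, the right side exceeds one. In the remaining case, the induction hypothesis and $T_0\ge T/2$ bound the first term of (8) by $\frac12C_1W^4/(T\Delta^4)$. This proves the claim.

Given all outcomes, $h(x)$ and $f$ are independent draws under $\nu_T$. If they differ by more than $\Delta$, one of them lies outside the best interval of length $\Delta$. This has probability at most $2q_T(\Delta)$, so $C_0=4C_1$ suffices. ∎

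### 5. Removing the prior

Fix $T$ and a nonnegative Lipschitz loss $\ell$ on $[0,2]$. Consider learners that use $T$ runs and predict values in $[-1,1]$. The risk of a learner at $\mathcal E$ is $\mathbb E\,\ell(|h(x)-f_{\mathcal E}(x)|)$, where $x\sim\mathcal D$.

Suppose every finitely supported prior admits a learner with average risk at most $r$. We show that for each $\xi>0$, one learner has risk at most $r+\xi$ on all of $\mathcal F$.

The risk is Lipschitz in $\mathcal E$ for the diamond norm, with constant $T\max\ell+\operatorname{Lip}(\ell)$ for every learner. It therefore suffices to achieve risk below $r+\xi/2$ on a sufficiently fine finite net $\mathcal F_0\subseteq\mathcal F$. The risk vectors in $\mathbb R^{\mathcal F_0}$ form a convex set, because learners can be chosen at random. If this set missed the open orthant where all coordinates are below $r+\xi/2$, a separating hyperplane would define a prior under which every learner has average risk at least $r+\xi/2$. That contradicts the assumption.

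For (a), let $\ell$ be 0 up to $24\eta$, equal to 1 from $25\eta$ on, and linear in between. By Proposition 1, the average risk is at most $C_0W^4/(T(24\eta)^4)$. This is at most $\delta/2$ for some $T=O(W^4/(\eta^4\delta))$. Take $\xi=\delta/2$.

For (b), let $\ell(z)=z^2$. Integrating the tail bound gives average risk at most

$$(24\eta)^2+\frac{C_0W^4}{T(24\eta)^2}.$$

This is strictly below $(25\eta)^2$ for some $T=O(W^4/\eta^4)$.

Finally, $W^4/\eta^4$ is $O(N_{\rm Q}^2)$ for classical input and $O(N_{\rm Q}^4)$ in general. This proves Theorem 1. ∎

## Appendix D: Upper bounds in Theorem 3

Let $B=N/t$. We apply one POVM $\{M_y\}$ to each of the $B$ blocks and predict $h(x)=\frac1B\sum_i\phi_x(y_i)$.

### 1. Prediction error for a given prior

Take a finite prior $\nu$ on states $\rho_\theta$, and use the PGM of the states $\omega_\theta=\rho_\theta^{\otimes t}$. Fix $x$. Put $f(\theta)=\operatorname{tr}(O_x\rho_\theta)$, and let $L$ be the average of $O_x$ over the $t$ copies. Then

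$$\operatorname{tr}(L\omega_\theta)=f(\theta),\qquad\operatorname{tr}(L^2\omega_\theta)\le\frac1t+\Big(1-\frac1t\Big)f(\theta)^2 .$$

Lemma 1(ii) therefore gives

$$\sum_{\lambda_j>0}f_j^2\;\frac{t(1-\lambda_j)+\lambda_j}{\lambda_j}\le1.\tag{9}$$

Given $\theta$, the outcomes are independent, and $\phi_x(y_i)$ has mean $(K\phi_x)(\theta)$. Each outcome has marginal law $\nu$. Writing $\phi_x=\sum_j\phi_je_j$, the mean squared error under the prior is

$$\|K\phi_x-f\|^2+\frac{\|\phi_x\|^2-\|K\phi_x\|^2}{B}=\sum_j\Big[(\lambda_j\phi_j-f_j)^2+\frac{1-\lambda_j^2}{B}\,\phi_j^2\Big].$$

Choose $\phi_j=B\lambda_jf_j/(1+(B-1)\lambda_j^2)$. Term $j$ then equals $f_j^2(1-\lambda_j^2)/(1+(B-1)\lambda_j^2)$. By (9), the error is at most

$$\beta=\max_{0\le\lambda\le1}\ \frac{\lambda(1-\lambda^2)}{\big(1+(B-1)\lambda^2\big)\big(t(1-\lambda)+\lambda\big)}.\tag{10}$$

The POVM does not depend on $x$, so the same bound holds after averaging over $\mathcal D$.

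For $t=1$, the denominator is $N\lambda^2+1-\lambda^2\ge2\sqrt N\,\lambda\sqrt{1-\lambda^2}$. The ratio is thus at most $\sqrt{1-\lambda^2}/(2\sqrt N)$, and it vanishes at $\lambda=0$. Hence $\beta<1/(2\sqrt N)$.

For general $t$, the ratio in (10) is at most $G(\lambda)/t$, where

$$G(\lambda)=\frac{\lambda+\lambda^2}{1+(B-1)\lambda^2}.$$

If $B\le4$, then $G\le2/B$, since this is equivalent to $(1-\lambda)(2-(B-2)\lambda)\ge0$. If $B\ge4$, then $G\le1/(2\sqrt B-2)$, since this is equivalent to $(1-(\sqrt B-1)\lambda)^2\ge0$. So $\beta\le2/N$ when $B\le4$, and $\beta\le2/\sqrt{Nt}$ in all cases.

### 2. One measurement for all states

Describe a strategy by the operators

$$A_x=\sum_y\phi_x(y)M_y,\qquad S_x=\sum_y\phi_x(y)^2M_y .$$

The achievable tuples $(A_x,S_x)_x$ form a convex set. Indeed, a random choice between two POVMs, with the choice recorded in the outcome, is again a POVM.

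With $a_x=\operatorname{tr}(A_x\rho^{\otimes t})$ and $f(x)=\operatorname{tr}(O_x\rho)$, the risk at $\rho$ is

$$\mathbb E_{x\sim\mathcal D}\Big[\Big(1-\frac1B\Big)a_x^2-2a_xf(x)+f(x)^2+\frac1B\operatorname{tr}(S_x\rho^{\otimes t})\Big].$$

This is continuous and convex in the tuple, and it is a linear function of $\rho^{\otimes2t}$. The convex hull of the states $\rho^{\otimes2t}$ is compact, and each of its points comes from a finite prior.

Sion's theorem [17] allows infimum and supremum to be exchanged for a continuous convex–concave function on two convex sets, one of which is compact. So the infimum over strategies of the worst-case risk is at most $\beta$. This proves the upper bounds. For $t=1$ we have $\beta<1/(2\sqrt N)$, so some strategy achieves the stated bound. ∎

## Appendix E: Examples saturating the bounds

Let $\gamma_1,\dots,\gamma_k$ be pairwise anticommuting Pauli operators in dimension $d=2^{\lceil k/2\rceil}$, and let $\mathcal D$ be uniform on them. For $v\in\mathbb R^k$ we have $(v\cdot\gamma)^2=|v|^2I$. Hence

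$$\rho_v=\frac{I+v\cdot\gamma}{d}$$

is a state for $|v|\le1$, and $\operatorname{tr}(\gamma_i\rho_v)=v_i$.

For a single-copy POVM $\{M_y\}$, put $w_y=\operatorname{tr}(M_y)/d$ and $(z_y)_i=\operatorname{tr}(M_y\gamma_i)/\operatorname{tr}(M_y)$. The outcome law $p_v$ then satisfies

$$p_v(y)=w_y(1+z_y\cdot v),\qquad|z_y|\le1,\qquad\sum_yw_y=1,\qquad\sum_yw_yz_y=0.\tag{11}$$

### 1. Lower bound in Theorem 2

Put $a=3\eta$, $G=\lfloor1/(4a^2)\rfloor$ and $L=\lfloor1/(4\delta)\rfloor$. Arrange $k=GL$ coordinates in $G$ groups of size $L$, indexed by $(i,j)$.

Draw $v$ as follows, independently for each group. With probability $1/2$ the group is zero. Otherwise one uniformly chosen coordinate equals $a$ and the others are zero. Then $|v|\le1/2$ always.

Suppose group $i$ of $v$ is zero, and let $v'$ be obtained by setting coordinate $(i,j)$ to $a$. Since $p_{v'}(y)\ge w_y/2$, one measurement obeys

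$$D(p_v\|p_{v'})\le\sum_y\frac{(p_v(y)-p_{v'}(y))^2}{p_{v'}(y)}\le2a^2\sum_yw_y(z_y)_{ij}^2 .$$

Let $T_{ij}$ be the sum of $\sum_yw_y(z_y)_{ij}^2$ over the $N$ POVMs that the learner chooses. By (11), $\sum_{ij}T_{ij}\le N$.

Let $P_{i0}$ and $P_{ij}$ be the joint laws of the transcript and the other groups, given that group $i$ is zero or has its nonzero entry at $j$, respectively. The chain rule gives

$$D(P_{i0}\|P_{ij})\le2a^2\,\mathbb E[T_{ij}\mid\text{group }i\text{ is zero}]\le4a^2\,\mathbb E\,T_{ij}.$$

Suppose $N\le k/(32a^2)$. Then the average of these divergences over $(i,j)$ is at most $1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

Let $H$ be the event $h(i,j)>a/2$. The error at $(i,j)$ exceeds $\eta$ with probability at least

$$\frac12P_{i0}(H)+\frac1{2L}P_{ij}(H^c)\ge\frac{1-\mathrm{TV}(P_{i0},P_{ij})}{2L}.$$

The average of this over $(i,j)$ is at least $3/(8L)>\delta$, so the learner fails on some state. Thus $N>GL/(32a^2)=\Omega(1/(\delta\eta^4))$. ∎

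### 2. Lower bounds for single copies and for blocks

Let $v=re$, where $0<r<1$ and $e$ is uniform on the unit sphere in $\mathbb R^k$. Write $\nabla$ for the gradient on the sphere, and $g_\perp$ for the component of a vector $g$ orthogonal to $e$. We use a spherical form of the van Trees inequality.

**Lemma 4.** *Suppose the transcript law $P_e$ is smooth in $e$ and satisfies $\mathbb E|\nabla\log P_e|^2\le J$ for every $e$. Then every estimator $g\in\mathbb R^k$ obeys*

$$\mathbb E|g-e|^2\ge\frac{(k-1)^2}{(k-1)^2+J}.$$

*Proof.* For a fixed transcript, the function $e\mapsto g\cdot e$ has gradient $g_\perp$ and Laplacian $-(k-1)\,g\cdot e$. Integrate by parts against $P_e$ and sum over transcripts. With $\alpha=\mathbb E[g\cdot e]$, this gives

$$(k-1)\alpha=\mathbb E[g_\perp\cdot\nabla\log P_e].$$

By Cauchy–Schwarz, $\mathbb E|g_\perp|^2\ge(k-1)^2\alpha^2/J$. Hence $\mathbb E|g-e|^2\ge(1-\alpha)^2+(k-1)^2\alpha^2/J$. Minimizing over $\alpha$ proves the claim. ∎

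Apply the lemma to $g=h/r$ with $k=\lceil\sqrt J\rceil+1$. The mean squared prediction error is then at least

$$\frac{r^2}{2k}\ge\frac{r^2}{2\sqrt J+4}.\tag{12}$$

It remains to find a valid $J$ that does not depend on $k$. The scores of successive adaptive measurements are martingale differences, so their second moments add.

*Single copies.* By (11), one measurement contributes

$$\sum_yw_y\frac{r^2|(z_y)_\perp|^2}{1+rz_y\cdot e}\le\sum_yw_y\frac{1-r^2(z_y\cdot e)^2}{1+rz_y\cdot e}=\sum_yw_y(1-rz_y\cdot e)=1.$$

So $J=N$ is valid. Letting $r\to1$ in (12) gives $R(N,1)\ge1/(2\sqrt N+4)$.

*Blocks of $t$ copies.* Take $r^2=1/2$. For a unit vector $u\perp e$, the operator $u\cdot\gamma$ anticommutes with $e\cdot\gamma$. Therefore

$$\sqrt{\rho_v}\,(u\cdot\gamma)\sqrt{\rho_v}=\sqrt{\rho_v}\sqrt{\rho_{-v}}\,(u\cdot\gamma)=\frac{\sqrt{1-r^2}}{d}\,u\cdot\gamma=\partial_u\rho_v,$$

where $\partial_u$ differentiates with respect to $e$ in direction $u$. It follows that

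$$-t\,\rho_v^{\otimes t}\le\partial_u\big(\rho_v^{\otimes t}\big)\le t\,\rho_v^{\otimes t}.$$

So the score of every outcome of a block measurement has norm at most $t$, and $J=(N/t)\,t^2=Nt$ is valid. Equation (12) gives $R(N,t)\ge1/(4\sqrt{Nt}+8)$. ∎

### 3. The sharp constant for quantum ML

Let $\psi$ be a Haar-random pure state in dimension $d=2^m$, and let $\mathcal D$ be uniform on the $d^2-1$ nonidentity Pauli operators. We may assume that each POVM element is proportional to a state $\Phi$ on the symmetric subspace of $N$ copies.

Let $\Pi_N$ project onto that subspace, and let $F_{i,N+1}$ swap copies $i$ and $N+1$. Then

$$\mathbb E\,\psi^{\otimes(N+1)}\ \propto\ \Big(I+\sum_{i=1}^NF_{i,N+1}\Big)(\Pi_N\otimes I).$$

So the posterior mean of $\psi$ is $\bar\rho=(I+N\tau)/(d+N)$, where $\tau$ is the one-copy marginal of $\Phi$.

The best prediction for a Pauli operator $P$ is $\operatorname{tr}(P\bar\rho)$. By Parseval's identity and $\operatorname{tr}\tau^2\le1$, its mean squared error given the outcome is

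$$\frac{d\,(1-\operatorname{tr}\bar\rho^2)}{d^2-1}\ge\frac d{d+1}\cdot\frac{2N+d}{(N+d)^2}.$$

Choosing $d$ between $\sqrt N$ and $2\sqrt N$ gives $R(N,N)\ge(2-O(N^{-1/2}))/N$. This completes the proof of Theorem 3. ∎

### 4. The hypotheses of Theorem 1

*a. Convexity.* Let every input produce the $m$-qubit state $\frac12(I+b\,2^{-m}Z)\otimes\sigma$, and let $O=Z_1$. The promise is that either $b=1$ and $\sigma$ is pure, or $b=-1$ and $\sigma$ is maximally mixed. A constant number of swap tests determines $f=b\,2^{-m}$ exactly with probability $2/3$, so (3) holds for every $\eta>0$.

A classical learner with error below $2^{-m}$ must decide $b$. The first qubit changes the law of its transcript by at most $N_{\rm C}2^{-m}$. The single-copy lower bound for distinguishing pure states from the maximally mixed state [7] then gives $N_{\rm C}=\Omega(2^{m/2})$.

*b. Classical input.* For $\theta\in[-1,1]$, let $\mathcal E_\theta$ perform the POVM $\frac12\big(I\pm\theta|{+}\rangle\langle{+}|^{\otimes n}\big)$ and output the sign as an eigenstate of $O=Z$. This class is convex, and $f(x)=\theta\,2^{-n}$.

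Using the input $|{+}\rangle^{\otimes n}$, a quantum learner reaches accuracy $\eta=2^{-n}/100$ in $O(1)$ runs. Every basis input produces only a coin with bias $\theta\,2^{-n}$. A classical learner without probes therefore needs $\Omega(4^n)$ runs to reach accuracy $25\eta$.
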